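# Convergence of two identification algorithms by one change of variables

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Gondzio's theorems on the convergence with probability 1 of the stochastic gradient identification algorithm and of its filtered version. The identified system is linear and stable, with a positive definite limiting regressor covariance. Its input and disturbance are uncorrelated white noises, independent in time, with bounded moments of all orders. The stepsizes are nonincreasing and not summable, and some power of them is summable. One linear change of variables turns either algorithm into a recursion with convergent coefficients. An example shows that finite variances alone are not enough.

## 1. Introduction

Consider the estimation of a vector $\hat\theta$ from observations $y_k=\hat\theta^T\psi_k+e_k$, where $\psi_k$ collects past outputs and inputs of a dynamic system. Put
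$$\eta_{k+1}=\psi_{k+1}(y_{k+1}-\theta_k^T\psi_{k+1}).$$
Gondzio [6] studied the algorithm with no filtering,
$$\theta_{k+1}=\theta_k+\tau_k\eta_{k+1}, \tag{1}$$
and the algorithm with filtering, in which $\alpha>0$ and
$$\theta_{k+1}=\theta_k+\tau_kd_k,\qquad d_{k+1}=d_k+\alpha\tau_k(\eta_{k+1}-d_k). \tag{2}$$
Throughout, the stepsizes are nonrandom and satisfy
$$0<\tau_{k+1}\le\tau_k\ \ (k\ge1),\qquad \sum_k\tau_k=\infty,\qquad \sum_k\tau_k^p<\infty\ \text{ for some }p>0. \tag{3}$$

Theorems 2 and 3 of [6] assert that both algorithms converge to $\hat\theta$ with probability 1 (wp1) from every starting point. We prove them under the hypotheses on the system that are used there: stability, independent noise vectors with uncorrelated components and bounded moments of all orders, and a positive definite limiting covariance of $\psi_k$ (Section 3.1). The further condition $\limsup_k|1/\tau_{k+1}-1/\tau_k|<\infty$ of [6] is not needed.

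The proof in [6] verifies thirteen hypotheses of Ljung's ordinary differential equation method [11]. One of them requires the iterates to return to a compact set. It is checked by treating $\psi_k\psi_k^T$ as convergent, although only its expectation converges.

Later work offers other routes. Walk and Zsidó [15], Kouritzin [7], Tadić [14], and Kouritzin and Sadeghi [8] transfer a strong law for the coefficients of a linear recursion to its solution; the strong law must be supplied separately. The results for Markovian data in [5, 10] assume drift conditions of exponential type, which our moment assumptions do not provide. Stepsizes (3) are treated in [12] for martingale difference noise, whereas $\psi_k\psi_k^T$ is correlated in time.

Our method combines two known ideas. The first is the discounted sum of future noise, used in the perturbation methods of Solo and Kong [13] and Kushner and Yin [9]. A related sum of past noise is subtracted from the iterates in [2, 4]. The second is the near-identity transformation of averaging theory, as in [1]. We form the discounted sum from the coefficient matrices and use it as a change of basis. One identity and one moment estimate then suffice. There is no division of time into blocks, no Poisson equation, no preliminary strong law, and no separate proof that the iterates are bounded. Apart from elementary facts, we quote only Burkholder's inequality.

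Section 2 presents the method, Section 3 applies it to both algorithms, and Section 4 explains the need for the moment assumption.

## 2. The change of variables

We write $|\cdot|$ for the Euclidean or operator norm, and $\|X\|_q=(E|X|^q)^{1/q}$. Call a matrix $H$ *dissipative* if there is an inner product in which $\langle Hx,x\rangle<0$ for all $x\ne0$. Consider
$$x_{k+1}=x_k+\tau_k(H_kx_k+h_k), \tag{4}$$
$$\varphi_{k+1}=A\varphi_k+B\nu_{k+1}, \tag{5}$$
under the following conditions.

**C1.** The eigenvalues of $A$ lie in the open unit disc, and $\varphi_0$ is nonrandom. The vectors $\nu_k$ are independent, have mean zero, and satisfy $\sup_k\|\nu_k\|_q<\infty$ for every $q\ge2$.

**C2.** The entries of $H_k$ and $h_k$ are fixed affine functions of the matrix $\varphi_{k+1}\varphi_{k+1}^T$.

**C3.** $EH_k\to H$ and $Eh_k\to0$, where $H$ is dissipative.

**THEOREM 1.** *Under (3) and C1–C3, wp1 the solution of (4) tends to zero for every $x_0$.*

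We use two standard lemmas. The first is the case of convergent coefficients.

**LEMMA 1.** *Let (3) hold, and let nonrandom sequences satisfy (4) for all large $k$. If $h_k\to0$ and $H_k\to H$ with $H$ dissipative, then $x_k\to0$.*

*Proof.* Let $|\cdot|_*$ be the norm of the inner product associated with $H$. Choose $c>0$ such that $\langle Hx,x\rangle\le-2c$ when $|x|_*=1$. Since $\tau_k\to0$, for all large $k$ we have $c\tau_k<1$ and, uniformly on this sphere,
$$|x+\tau_kH_kx|_*^2=1+\tau_k\bigl(2\langle H_kx,x\rangle+\tau_k|H_kx|_*^2\bigr)\le1-2c\tau_k\le(1-c\tau_k)^2 .$$
Fix $\varepsilon>0$. Eventually $|h_k|_*\le c\varepsilon$, and then
$$|x_{k+1}|_*-\varepsilon\le(1-c\tau_k)(|x_k|_*-\varepsilon).$$
The product of the factors $1-c\tau_k$ tends to zero, so $\limsup_k|x_k|_*\le\varepsilon$. ■

For the second lemma, recall Burkholder's inequality [3]. For real martingale differences $D_j$ and $q\ge2$,
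$$\Bigl\|\sum_jD_j\Bigr\|_q\le c_q\Bigl\|\Bigl(\sum_jD_j^2\Bigr)^{1/2}\Bigr\|_q\le c_q\Bigl(\sum_j\|D_j\|_q^2\Bigr)^{1/2}, \tag{6}$$
where $c_q$ depends only on $q$. The second step is Minkowski's inequality.

**LEMMA 2.** *Assume C1 and let $q\ge2$. Then $\sup_j\|\varphi_j\|_q<\infty$, and there is $C_q$ such that, for all nonrandom summable weights $w_j\ge0$,*
$$\Bigl\|\sum_jw_j\bigl(\varphi_j\varphi_j^T-E\varphi_j\varphi_j^T\bigr)\Bigr\|_q\le C_q\Bigl(\sum_jw_j^2\Bigr)^{1/2}. \tag{7}$$

*Proof.* Put $v_j=B\nu_j$ for $j\ge1$, $v_0=\varphi_0$, and $v_j=0$ for $j<0$. Then $\varphi_j=\sum_{r\ge0}A^rv_{j-r}$ and $\sum_r|A^r|<\infty$, which gives the first assertion. The sum in (7) equals
$$\sum_{r,s\ge0}A^r\Bigl(\sum_jw_jD_j^{rs}\Bigr)(A^s)^T,\qquad D_j^{rs}=v_{j-r}v_{j-s}^T-Ev_{j-r}v_{j-s}^T .$$
The norms $\|D_j^{rs}\|_q$ are bounded uniformly in $j,r,s$, so these series converge absolutely in $L^q$.

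For fixed $r,s$, the $D_j^{rs}$ are martingale differences for $\mathcal F_j=\sigma(v_i:i\le j-\min(r,s))$. Indeed, they vanish for $j\le\min(r,s)$. For larger $j$, the case $r=s$ gives a centred matrix independent of $\mathcal F_{j-1}$. In the case $r\ne s$, one factor is centred and independent of $\mathcal F_{j-1}$, and the other is $\mathcal F_{j-1}$-measurable. Apply (6) to each entry of the inner sum, and then sum over $r$ and $s$. ■

*Proof of Theorem 1.* We consider only indices so large that $\tau_k<1$, and we may assume $p\ge1$. Write (4) as
$$\xi_{k+1}=(I+\tau_kF_k)\xi_k,\qquad \xi_k=\begin{bmatrix}x_k\\1\end{bmatrix},\qquad F_k=\begin{bmatrix}H_k&h_k\\0&0\end{bmatrix}.$$
Define
$$S_k=\sum_{j\ge k}w_{kj}(F_j-EF_j),\qquad w_{kj}=\tau_j\prod_{i=k}^{j-1}(1-\tau_i).$$
Telescoping gives $\sum_jw_{kj}\le1$. Since the $F_j$ have bounded moments, the series converges absolutely wp1. Separating its first term, we get
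$$S_k=\tau_k(F_k-EF_k)+(1-\tau_k)S_{k+1}. \tag{8}$$

Monotonicity gives $w_{kj}\le\tau_k$, and hence $\sum_jw_{kj}^2\le\tau_k$. By C2 and Lemma 2, $\|S_k\|_{4p}\le C\sqrt{\tau_k}$. The Cauchy–Schwarz inequality now yields
$$E\sum_k\bigl(|S_{k+1}|(1+|F_k|)\bigr)^{2p}\le\sum_k\|S_{k+1}\|_{4p}^{2p}\,\bigl\|1+|F_k|\bigr\|_{4p}^{2p}\le C'\sum_k\tau_{k+1}^p<\infty .$$
Thus, wp1,
$$|S_{k+1}|(1+|F_k|)\to0. \tag{9}$$

Fix a realization for which (8) and (9) hold; this event does not depend on $x_0$. Then $S_k\to0$, so $I+S_k$ is invertible for large $k$. By (8),
$$(I+S_{k+1})(I+\tau_kF_k)=I+S_k+\tau_k\bigl[EF_k+S_{k+1}(I+F_k)\bigr].$$
Therefore the new variable $z_k=(I+S_k)\xi_k$ satisfies
$$z_{k+1}=z_k+\tau_k\tilde F_kz_k,\qquad \tilde F_k=\bigl[EF_k+S_{k+1}(I+F_k)\bigr](I+S_k)^{-1}. \tag{10}$$
By (9) and C3,
$$\tilde F_k\to\begin{bmatrix}H&0\\0&0\end{bmatrix}.$$
The last row of $S_k$ is zero, so $z_k=(\tilde x_k^T,1)^T$ for some vector $\tilde x_k$. The upper rows of (10) form a recursion for $\tilde x_k$ to which Lemma 1 applies. Hence $\tilde x_k\to0$. Since $\xi_k=(I+S_k)^{-1}z_k$ and $S_k\to0$, also $x_k\to0$. ■

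The matrix $S_k$ depends on future observations. This causes no difficulty, because (10) is analysed along a fixed realization.

## 3. Analysis of the algorithms

### 3.1. The system and the assumptions

The system is
$$y_k+\hat a_1y_{k-1}+\dots+\hat a_ny_{k-n}=\hat b_1u_{k-1}+\dots+\hat b_lu_{k-l}+e_k . \tag{11}$$
Put
$$\hat\theta=(\hat a_1,\dots,\hat a_n,\hat b_1,\dots,\hat b_l)^T,\qquad \psi_k=(-y_{k-1},\dots,-y_{k-n},u_{k-1},\dots,u_{k-l})^T,$$
$$\varphi_k=(y_k,\psi_k^T)^T,\qquad \nu_k=(e_k,u_{k-1})^T .$$
The input is omitted when $l=0$. We assume the following.

**B1.** The roots of $z^n+\hat a_1z^{n-1}+\dots+\hat a_n$ lie in the open unit disc.

**B2.** The vectors $\nu_k$, $k\ge1$, are independent, with mean zero, covariance $R=\operatorname{diag}(\sigma_e^2,\sigma_u^2)$, and $\sup_k\|\nu_k\|_q<\infty$ for every $q\ge2$. The initial state $\varphi_0$ is independent of this sequence.

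Conditioning on $\varphi_0$, we may and do take it nonrandom. The vector $\psi_{k+1}$ is linear in $\varphi_k$ and $u_k$, and $y_{k+1}=\hat\theta^T\psi_{k+1}+e_{k+1}$. Thus $\varphi_k$ satisfies an equation of the form (5). When $\nu_k\equiv0$, the stored inputs vanish after $l$ steps and the outputs tend to zero by B1. So $A^k\to0$, and C1 holds. Moreover,
$$E\varphi_k\varphi_k^T=A^k\varphi_0\varphi_0^T(A^k)^T+\sum_{r<k}A^rBRB^T(A^r)^T .$$
Hence $G=\lim_kE\psi_k\psi_k^T$ exists and does not depend on $\varphi_0$.

**B3.** The matrix $G$ is positive definite.

Condition B3 is automatic when the noise variances are positive; see the Appendix.

These are the hypotheses used in [6], where $\nu_k$ is denoted $(e_1(k),e_2(k))^T$. That paper introduces the noises as white with finite variances. Its proofs then take them to be independent with all moments bounded (conditions A1 and A2 there), and use $E\psi_ke_k=0$ and B3. Section 4 shows that the theorems would be false with finite variances alone.

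### 3.2. The algorithms as linear recursions

With $\tilde\theta_k=\theta_k-\hat\theta$, we have
$$\eta_{k+1}=-G_k\tilde\theta_k+g_k,\qquad G_k=\psi_{k+1}\psi_{k+1}^T,\qquad g_k=\psi_{k+1}e_{k+1}. \tag{12}$$
Since $e_{k+1}=y_{k+1}-\hat\theta^T\psi_{k+1}$, both $G_k$ and $g_k$ are fixed linear functions of $\varphi_{k+1}\varphi_{k+1}^T$. The disturbance $e_{k+1}$ is uncorrelated with $\varphi_k$ and $u_k$, and so with $\psi_{k+1}$. Therefore
$$EG_k\to G,\qquad Eg_k=0 .$$
To apply Theorem 1, it remains to write down $H$ for each algorithm and check that it is dissipative.

### 3.3. Convergence of the algorithms

**THEOREM 2.** *Assume (3) and B1–B3. Then, wp1, algorithm (1) gives $\theta_k\to\hat\theta$ for every $\theta_0\in\mathbb R^{n+l}$.*

*Proof.* By (12), $x_k=\tilde\theta_k$ satisfies (4) with $H_k=-G_k$ and $h_k=g_k$. The matrix $H=-G$ is dissipative in the Euclidean inner product. Apply Theorem 1. ■

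**THEOREM 3.** *Assume (3) and B1–B3, and let $\alpha>0$. Then, wp1, algorithm (2) gives $\theta_k\to\hat\theta$ and $d_k\to0$ for all $\theta_0,d_0\in\mathbb R^{n+l}$.*

*Proof.* By (12), $x_k=(\tilde\theta_k^T,d_k^T)^T$ satisfies (4) with
$$H_k=\begin{bmatrix}0&I\\-\alpha G_k&-\alpha I\end{bmatrix},\qquad h_k=\begin{bmatrix}0\\\alpha g_k\end{bmatrix}.$$
For $x=(\theta^T,d^T)^T$, the limit matrix $H$ sends $x$ to the vector with components $d$ and $-\alpha G\theta-\alpha d$. Take the inner product defined by the positive definite form
$$\langle x,x\rangle=|\alpha\theta+d|^2+|d|^2+2\alpha\,\theta^TG\theta ,$$
which is the usual energy of a damped oscillator with a cross term added. Then
$$\begin{aligned}\langle Hx,x\rangle&=-\alpha(G\theta)^T(\alpha\theta+d)-\alpha(G\theta+d)^Td+2\alpha\,d^TG\theta\\&=-\alpha^2\theta^TG\theta-\alpha|d|^2 .\end{aligned}$$
This is negative for $x\neq0$, so Theorem 1 applies. ■

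## 4. The moment assumption

Take $n=0$ and $l=1$, and let the $u_k$ be independent random signs. Let the $e_k$ be independent, identically distributed, and independent of the input. Suppose they have mean zero and finite variance, but $E|e_k|^r=\infty$ for some $r>2$. Choose $\alpha=1$ and $\tau_k=(k+2)^{-1/(2r)}$. These stepsizes satisfy (3) and the additional condition of [6]. All of B1–B3 hold except the bound on higher moments.

Since $\sum_kP(|e_{k+1}|^r>k+3)=\infty$, the second Borel–Cantelli lemma shows that, wp1,
$$\tau_k\tau_{k+1}|e_{k+1}|>1\quad\text{infinitely often}. \tag{13}$$

Suppose that $\theta_k$ converges along some realization. For algorithm (1), this gives $\tau_k\eta_{k+1}\to0$. For algorithm (2), it gives $\tau_kd_k\to0$, and then
$$\tau_k\tau_{k+1}\eta_{k+1}=\tau_{k+1}d_{k+1}-(1-\tau_k)\tau_{k+1}d_k\to0 .$$
Here $\eta_{k+1}=u_ke_{k+1}-\tilde\theta_k$ and $\tilde\theta_k$ is bounded. In either case $\tau_k\tau_{k+1}e_{k+1}\to0$, contrary to (13). Thus, wp1, neither algorithm converges.

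A theorem covering all stepsizes (3) therefore cannot replace the moment assumption in B2 by a bound of any one fixed order.

## 5. Conclusions

Under B1–B3 and (3), both algorithms converge wp1 from every starting point. The substitution $z_k=(I+S_k)\xi_k$ makes their coefficients converge, after which a one-step contraction gives boundedness and convergence together. The two algorithms differ only in the choice of inner product. For a given exponent $p\ge1$ in (3), the proof uses noise moments only up to order $8p$; we do not claim that this order is optimal.

## Appendix

We show that B1 and B2 imply B3 when $\sigma_e>0$ and $\sigma_u>0$. The second inequality is not needed if $l=0$.

Let $c=(a^T,b^T)^T\ne0$ with $a\in\mathbb R^n$ and $b\in\mathbb R^l$, and let $k>\max(n,l)$. By (11), $c^T\psi_k$ is a constant plus a linear combination of the centred, mutually uncorrelated variables $e_j$ and $u_{j-1}$, $j\ge1$.

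If $a=0$, then $E(c^T\psi_k)^2=|b|^2\sigma_u^2$. Otherwise, let $i$ be the smallest index with $a_i\ne0$. The variable $e_{k-i}$ enters $y_{k-i}$ with coefficient one, and it enters no earlier output and no input. Its coefficient in $c^T\psi_k$ is therefore $-a_i$, so $E(c^T\psi_k)^2\ge a_i^2\sigma_e^2$.

Both bounds are positive and independent of $k$. Letting $k\to\infty$ gives $c^TGc>0$. ■
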